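\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{On Karamata's inequality and the most informative Boolean functions for convex information measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a universality theorem for the Boolean functions that maximize convex measures of information on the binary symmetric channel. Let $\mathbf{X}$ be uniform on $\{0,1\}^n$, let $\mathbf{Y}$ be the channel output at a fixed error probability $0<p<\frac12$, and let $Tf(y)=\mathbb{P}(f(\mathbf{X})=1\mid\mathbf{Y}=y)$. Given any Boolean function $g$ of $m$ variables, we construct a Boolean function $f$ of $n=O_p(m)$ variables which has $g$ as a projection, and a convex function $\Phi$, depending on $g$ and $p$. Up to the symmetries of the cube, $f$ is the only maximizer of $\mathbb{E}\,\Phi(Tf(\mathbf{Y}))$ among the functions with the same number of ones. Hence, in contrast with the Gaussian case, there need not be a maximizer which is a threshold function, and doubly exponentially many unique maximizers occur as $\Phi$ varies. We also consider the shortest list of Boolean functions to which all the others can be reduced by Karamata's inequality. When $p$ is close enough to $\frac12$, depending on $n$, the logarithm of its length is $2^n/n^{\Theta(1)}$.
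\end{abstract}

\section{Introduction}
Let $\mathbf{X}$ be uniform on $\{0,1\}^n$ and let $\mathbf{Y}$ be obtained by flipping each coordinate of $\mathbf{X}$ independently, with probability $0<p<\frac12$. Courtade and Kumar \cite{CK} conjectured that $\operatorname{MI}(f(\mathbf{X}),\mathbf{Y})\leq 1-\operatorname{H}(p)$ for all $f:\{0,1\}^n\to\{0,1\}$, where $\operatorname{H}$ is the binary entropy. Sarbu \cite{Sarbu} proved this for the indicators of subcubes and of their complements, by comparing the posterior probabilities with an auxiliary three-valued sequence through Karamata's inequality \cite{Karamata}. Recall that one vector \emph{majorizes} another if they have the same total and, for each $j$, its $j$ largest entries have at least as large a sum. Karamata's inequality says that it then gives at least as large a value of $\sum_i\Phi(u_i)$, for every convex $\Phi$. The paper \cite{Sarbu} ends by reporting that the majorization could not be verified for other functions.

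Karamata's inequality does not distinguish $u\log u$ from any other convex function. We therefore ask which Boolean functions can be optimal when nothing but convexity is known. Write
\[
Tf(y)=\mathbb{P}(f(\mathbf{X})=1\mid\mathbf{Y}=y),\qquad
\operatorname{MI}_\Phi(f)=\mathbb{E}\,\Phi(Tf(\mathbf{Y}))-\Phi(\mathbb{E}f(\mathbf{X})),
\]
so that $\Phi=-\operatorname{H}$ gives the mutual information. Say that $f$ majorizes $f'$ if the vector $(Tf(y))_y$ majorizes $(Tf'(y))_y$. The two functions then have the same number of ones, and $\operatorname{MI}_\Phi(f)\geq\operatorname{MI}_\Phi(f')$ for all convex $\Phi$. Is there a simple class, such as the threshold functions, whose members majorize all Boolean functions? How large must such a class be? We show that it must be doubly exponentially large and must contain functions of exponential circuit complexity.

The remainder of this section reviews earlier work and states our results. Section \ref{SecUniv} proves the universality theorem, for each fixed $p$. Section \ref{SecCount} gives closer bounds on the size of the class at high noise. Section \ref{Conc} concludes.

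\subsection{Prior work related to convex information measures}
Proofs of the Courtade-Kumar conjecture were posted in 2026, among them \cite{Chen}, \cite{KyTran} and \cite{MB}. The maximization of $\operatorname{MI}_\Phi$ for a general convex $\Phi$ and a given mean is the $\Phi$-stability problem, studied by Li and M\'edard \cite{LM} and by Yu \cite{Yu1}. In Gaussian space it has one answer for all $\Phi$: half-spaces are optimal, by Borell \cite{Borell} and by Kindler, O'Donnell and Witmer \cite{KOW}.

On the cube the answer depends on $\Phi$ and on $p$. Mossel and O'Donnell \cite{MO} showed that, among balanced functions in odd dimension, majority is optimal for $\Phi(u)=u^q+(1-u)^q$ with $q$ large, because it maximizes the largest value of $Tf$. For powers $u^q$ with $q>1$ and a given mean, \cite{LM} identifies lex functions as maximizers at very low noise, and functions of largest first-level Fourier weight at very high noise. The preprint \cite{qstab} settles the conjecture that dictators are the optimal balanced functions for the symmetric power functionals of order $\frac12\leq q\leq9$. All these maximizers are threshold functions. We know of no earlier example in which no threshold function is optimal.

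The structural result available for every convex $\Phi$ is compression. Kumar and Courtade \cite{KC} showed that compressions in one or two coordinates do not decrease the mutual information, by an argument that uses only convexity. The one-coordinate case is stated for general $\Phi$, and derived from majorization, in \cite[Theorem 3.2 and Remark 3.4]{LM}. Yu \cite{Yu2} majorizes $Tf$ by an auxiliary profile obtained from hypercontractivity and deduces that dictators are locally optimal. Our first selection step below is the observation of \cite{MO} about the largest value of $Tf$, and Lemma \ref{LemRefl} is the usual identity behind compression.

\subsection{Our contributions}
An \emph{isometry} of the cube permutes the coordinates and negates some of them. A function $g$ is a \emph{projection} of $f$ if it is obtained by substituting a constant, a variable or a negated variable for each input of $f$. The Hamming weight of $x$ is denoted by $|x|$.

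\begin{Th}
\label{ThUniv}
For each $0<p<\frac12$ there is a constant $C=C(p)$ with the following property. Let $m\geq1$, $n\geq Cm$ and $\frac n3\leq k\leq\frac{2n}3$ be integers. There is an integer $N$ such that, for every $g:\{0,1\}^m\to\{0,1\}$, there exist $f_g:\{0,1\}^n\to\{0,1\}$ with $N$ ones and a polynomial $\Phi$, strictly convex on $[0,1]$, for which:
$(1)$ $g$ is a projection of $f_g$, by a substitution that does not depend on $g$;
$(2)$ the maximizers of $\operatorname{MI}_\Phi$ among the Boolean functions with $N$ ones are exactly the functions isometric to $f_g$;
$(3)$ $f_g$ differs from the indicator of the Hamming ball $\{|x|<k\}$ in at most $2^{n/2}$ points.
If $n$ is odd and $k=\frac{n+1}2$, one can also require that $\Phi(u)=\Phi(1-u)$.
\end{Th}

Call $f$ a \emph{unique maximizer} if it has property $(2)$ for some convex $\Phi$, with $N$ its number of ones. Let $L_n(p)$ be the smallest length of a list of $n$-dimensional Boolean functions such that every $n$-dimensional Boolean function is majorized by a member of the list.

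\begin{Cor}
\label{CorUniv}
For each $0<p<\frac12$ there is $c=c(p)>0$ such that, for all large $n$, some unique maximizer is not a polynomial threshold function of degree at most $cn$, and some unique maximizer has no circuit of size at most $2^{cn}$. There are at least $2^{2^{cn}}$ pairwise non-isometric unique maximizers, and $L_n(p)\geq2^{2^{cn}}$.
\end{Cor}

\begin{Th}
\label{ThCount}
There are absolute constants $c_0,C_0>0$ and, for each large $n$, a number $p_n<\frac12$, such that
\[
c_0\,\frac{2^n}{n^3}\leq\log_2L_n(p)\leq C_0\,\frac{2^n\log n}{n^{3/2}},\qquad\forall\, p_n<p<\tfrac12 .
\]
The upper bound holds for all $0<p<\frac12$.
\end{Th}

The upper bound counts the compressed functions of \cite{KC} by known results. The new part is the lower bound. It shows that, at high noise, no reduction by majorization improves on compression by more than a polynomial factor in the exponent.

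\section{Proof that every Boolean function is a projection of a unique maximizer, $\forall\, 0<p<\frac12$}
\label{SecUniv}
We identify points of the cube with subsets of $[n]=\{1,\ldots,n\}$, and a Boolean function with the set $B$ of its ones. The Hamming distance is $d(x,y)$, and \emph{layer} $j$ is $\{y:|y|=j\}$. Put
\[
t=\frac p{1-p},\qquad s=t^{-2},\qquad \sigma=s-1>0,\qquad \Gamma=(1+t)^n,\qquad h_B(y)=\sum_{x\in B}t^{d(x,y)} .
\]
Then $T\one_B=h_B/\Gamma$. If $K$ lies in layer $k$, then
\begin{equation}
\label{EqU}
h_K(y)=t^{k+|y|}\,u_K(y),\qquad\text{where } u_K(y)=\sum_{x\in K}s^{|x\cap y|}.
\end{equation}

\begin{Lem}
\label{LemRefl}
Let $\omega$ be the flip of a coordinate $i$, with $H=\{x:i\notin x\}$ and $\epsilon=1$, or the transposition of two coordinates $i,i'$, with $H=\{x:i\in x,\ i'\notin x\}$ and $\epsilon=2$. For any $B$ and any $y\in H$,
\[
h_B(y)-h_B(\omega y)=(1-t^\epsilon)\sum_{x\in H}\bigl(\one_B(x)-\one_B(\omega x)\bigr)\,t^{d(x,y)} .
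\]
\end{Lem}
\begin{IEEEproof}
The fixed points of $\omega$ contribute nothing. For $x\in H$ we have $d(\omega x,\omega y)=d(x,y)$ and $d(\omega x,y)=d(x,\omega y)=d(x,y)+\epsilon$.
\end{IEEEproof}

Fix a size $N$. For a convex $\Psi:\mathbb{R}\to\mathbb{R}$, let $\Psi[B]=\sum_y\Psi(h_B(y))$, which is invariant under isometries. A family $\C$ of $N$-point sets is \emph{selectable} if, for some convex $\Psi$, the maximizers of $\Psi[B]$ among all $N$-point sets are exactly the isometric images of the members of $\C$. For disjoint sets $A$ and $O$, let
\[
\C(A,O)=\{B:A\subseteq B\subseteq A\cup O,\ |B|=N\}.
\]

\begin{Lem}
\label{LemRefine}
If $\C$ is selectable and $\Psi'$ is convex, then the family of maximizers of $\Psi'[B]$ within $\C$ is selectable.
\end{Lem}
\begin{IEEEproof}
There are finitely many sets $B$. If $\Psi$ selects $\C$, use $\Psi+\varepsilon\Psi'$ with $\varepsilon>0$ small.
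\end{IEEEproof}

We use the hinge functions $\Psi_c(u)=(u-c)_+$. A subset $Y$ of the cube is \emph{isolated} for $\C$ if its complement splits into $Y^+$ and $Y^-$ so that $\sum_{y\in Y^+}h_B(y)$ is the same for all $B\in\C$, and
\[
h_B(y^+)>h_{B'}(y)>h_{B''}(y^-),\qquad\forall B,B',B''\in\C,\ y^+\in Y^+,\ y\in Y,\ y^-\in Y^- .
\]
If $c$ lies above all the values taken on $Y^-$ and below all those taken on $Y^+$, then
\begin{equation}
\label{EqHinge}
\Psi_c[B]=\text{const}+\sum_{y\in Y}(h_B(y)-c)_+,\qquad\forall B\in\C .
\end{equation}

\begin{Lem}
\label{LemPeak}
Let $\C=\C(A,O)$ be selectable, let $Y$ be isolated for $\C$, let $y_0\in Y$, and let $G$ be a group of isometries preserving $A$, $O$ and $Y$. For an integer $d_0$, put $A'=A\cup\{x\in O:d(x,y_0)<d_0\}$ and $O'=\{x\in O:d(x,y_0)=d_0\}$. Suppose that $\C'=\C(A',O')$ is nonempty and that:
$(a)$ for each $B\in\C$, every maximizer of $h_B$ on $Y$ lies in the orbit $Gy_0$;
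$(b)$ for each $B\in\C'$, the only maximizer of $h_B$ on $Y$ is $y_0$.
Then $\C'$ is selectable.
\end{Lem}
\begin{IEEEproof}
Since $t^d$ decreases strictly with $d$, the members of $\C'$ are exactly the sets in $\C$ with the largest value of $h_B(y_0)$. Call this value $h^*$. By $(a)$, it is the maximum of $h_B(y)$ over $B\in\C$ and $y\in Y$, and it is attained exactly by the sets in $G\C'$. By $(b)$, each such set attains it at one point of $Y$. For $c$ slightly below $h^*$, the sum in (\ref{EqHinge}) is therefore $h^*-c$ on $G\C'$ and $0$ on the rest of $\C$. Apply Lemma \ref{LemRefine}.
\end{IEEEproof}

The proof has two stages. Repeated use of Lemma \ref{LemPeak} first determines $B$ outside a copy $Q$ of a smaller cube $\{0,1\}^M$. The part so determined separates the values of $h_B$ into many disjoint ranges, including one for each $I\subseteq[M]$. A hinge placed in each of these ranges then acts as a linear functional of $\one_{B\cap Q}$, and there are enough of these functionals to single out the truth table of $g$.

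\subsection{The construction of $f_g$}
Let $r=m+1$, $M=\lambda r$, $a=M+1$ and $\nu=n-k$. Choose the integer $\lambda\geq2$, depending only on $p$, so large that for all $m\geq1$
\begin{gather}
(e\lambda)^r\,s^2\Bigl(\frac s{s+1}\Bigr)^{M-1}\leq\frac\sigma8, \label{C1}\\
(1-s^{-1})\,s^{-m}\binom{M-1}{m}>2^m. \label{C2}
\end{gather}
This is possible because $e\lambda(s/(s+1))^\lambda\to0$ and $\binom{M-1}m\geq\lambda^m$. Put $V=(en/(2a))^{2a}$ and $\delta=M/(\nu-3M)$. Since $a\leq3\lambda m$, a large $C(p)$ makes $n/a$ as large as we wish. We choose it so that $V\leq2^{n/2}$, $0<\delta\leq\frac14$ and
\begin{gather}
(1-t)\,t^{6a}\binom{k-1}{2a}\binom{\nu}{2a}>2V, \label{C3}\\
\sigma\binom{k-1}M\geq s^{M+1}, \label{C4}\\
\frac s{1+\sigma\delta}\geq1+\frac\sigma2,\qquad\sum_{i\geq1}(2s^2\delta)^i\leq\min\Bigl(1,\frac\sigma8\Bigr). \label{C5}
\end{gather}
For (\ref{C3}), note that each of the two binomial coefficients is at least $(n/(8a))^{2a}$.

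Let $E=[n]\setminus[k]$ and let $P_l=\{k+2l-1,k+2l\}$, for $1\leq l\leq M$. Define the \emph{cuts}
\[
j_1=k,\qquad j_2=k-a,\qquad j_{l+2}=k+2l\quad(1\leq l\leq M),\qquad j_{M+3}=k+2M+1,
\]
and the point $x^\circ=[k-a]\cup\{k+1,k+3,\ldots,k+2M+1\}$ of layer $k$. Start from $A_0=\{|x|<k\}$ and $O_0=\{|x|=k\}$. For $1\leq b\leq M+3$, let
\begin{align*}
A_b&=A_{b-1}\cup\{x\in O_{b-1}:|x\cap[j_b]|>|x^\circ\cap[j_b]|\},\\
O_b&=\{x\in O_{b-1}:|x\cap[j_b]|=|x^\circ\cap[j_b]|\}.
\end{align*}
Explicitly, $J=A_1\setminus A_0$ consists of the points of layer $k$ with at most $M$ elements in $E$. Next, $A_2=A_1$, and $O_2$ consists of the unions of $[k-a]$ with an $a$-subset of $E$. For $1\leq l\leq M$, the set $D_l=A_{l+2}\setminus A_{l+1}$ consists of the points of $O_2$ that meet each of $P_1,\ldots,P_{l-1}$ once and contain $P_l$. Thus $|D_l|=2^{l-1}\binom{\nu-2l}{M-l}$. Finally, $A_{M+3}=A_{M+2}$, and
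\[
Q=O_{M+3}=\{x(w):w\subseteq[M]\},
\]
where $x(w)$ is obtained from $x^\circ$ by replacing $k+2l-1$ with $k+2l$ for all $l\in w$.

For $\xi\in\{0,1\}^r$, let $w(\xi)=\{2i-1+\xi_i:1\leq i\leq r\}$, an $r$-subset of $[M]$. Put $W_g=\{w(\xi,g(\xi)):\xi\in\{0,1\}^m\}$. We define $f_g$ as the indicator of
\[
F=A_{M+3}\cup\{x(w):|w|<r\}\cup\{x(w):w\in W_g\}.
\]
The size $N=|F|$ does not depend on $g$. We have $g(\xi)=f_g(x(w(\xi,1)))$, which proves $(1)$. Every point of $F\setminus A_0$ is within distance $2a$ of $[k]$. Hence $N-|A_0|\leq\sum_{i\leq2a}\binom ni\leq V$, which proves $(3)$.

Let $\C_b=\C(A_b,O_b)$. These families decrease with $b$ and all contain $F$. Let $R_l=|F\cap O_{l+2}|$, for $0\leq l\leq M$, and note that $R_0=|F\cap O_1|$. We claim that
\begin{equation}
\label{EqR}
R_l<2^{l-1}\binom{\nu-2l-1}{M-l},\qquad\forall\,0\leq l\leq M .
\end{equation}
Indeed, $R_M=|F\cap Q|\leq\sum_{i\leq r}\binom Mi\leq(e\lambda)^r<2^{M-1}$, by (\ref{C1}). If (\ref{EqR}) holds for some $l\geq1$, then, as $\delta\leq\frac14$,
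\[
R_{l-1}=|D_l|+R_l<2^l\binom{\nu-2l}{M-l}\leq2^{l-2}\binom{\nu-2l+1}{M-l+1}.
\]

\subsection{Determining the maximizer outside $Q$}

\subsubsection{We prove that the layers $k-a\leq j\leq k+2M+1$ are isolated for $\C_0$}
The function $h_{A_0}$ has a constant value $\eta_j$ on layer $j$. By Lemma \ref{LemRefl}, for $|y|=j$ and $i\notin y$,
\[
\eta_j-\eta_{j+1}=(1-t)\sum_{|x|=k-1,\ i\notin x}t^{d(x,y)}>0 .
\]
If $|j-(k-1)|\leq2a$, one of the points $x$ in this sum is within distance $2a$ of $y$. Exchanging $2a$ of its elements for elements outside $x\cup\{i\}$ gives $\binom{k-1}{2a}\binom\nu{2a}$ points of the sum within distance $6a$ of $y$. By (\ref{C3}),
\begin{equation}
\label{EqGap}
\eta_j-\eta_{j+1}>2V,\qquad\forall\,k-a-1\leq j\leq k+2M+1 .
\end{equation}
For $B\in\C_0$, the values of $h_B$ on any layer $j$ lie in $(\eta_j,\eta_j+V]$. Their sum over a layer does not depend on $B$, because all the points of $O_0$ contribute equally to it. The claim follows.

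\subsubsection{We prove that $\C_0$ is selectable}
The family of all $N$-point sets is selected by $\Psi=0$. Apply Lemma \ref{LemPeak} with $A=\emptyset$, with $O$ and $Y$ the whole cube, $G$ the group of all isometries, $y_0=\emptyset$ and $d_0=k$. Condition $(a)$ is trivial. Each $B\in\C_0$ is closed under taking subsets, and $|B\cap O_0|\leq V<\binom{n-1}{k-1}$, by (\ref{C3}). So, for each $i$, some point of $O_0$ containing $i$ is missing from $B$. By Lemma \ref{LemRefl}, adding an element to $y$ strictly decreases $h_B(y)$. This gives $(b)$.

\subsubsection{We prove that every $B\in\C_b$ is split at $j_1,\ldots,j_b$}
Here $B$ is called \emph{split at} $j$ if, for each transposition $\omega$ of coordinates $i\leq j<i'$, we have $\one_B(x)\geq\one_B(\omega x)$ for all $x$ with $i\in x$ and $i'\notin x$, strictly for at least one such $x$. By Lemma \ref{LemRefl}, replacing an element $i'>j$ of $y$ with a missing element $i\leq j$ then strictly increases $h_B(y)$.

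By induction on $b$, it is enough to consider pairs $i\leq j_b<i'$ that are not separated by an earlier cut. Replacing $i'$ with $i$ in a point $x$ decreases none of the counts $|x\cap[j]|$ and increases $|x\cap[j_b]|$. It therefore takes points of $A_b\cup O_b$ into $A_b$, which gives the weak inequality. It also shows that the inequality is strict somewhere in either of two cases: some $x\in O_b\cap B$ has $i\in x$, $i'\notin x$; or some $x\in O_b\setminus B$ has $i\notin x$, $i'\in x$.

For $b=2$ we have $i\leq k-a<i'\leq k$, and for $b=M+3$ we have $i=k+2M+1<i'$. For these $b$, every point of the nonempty set $O_b\cap B$ gives the first case. For the other $b$, we count the points of $O_b$ with $i\notin x$, $i'\in x$. For $b=1$ there are $\binom{k-1}M\binom{\nu-1}M$ of them. For $b=l+2$ with $1\leq l\leq M$, we have $i\in P_l$, and there are $2^{l-1}\binom{\nu-2l-1}{M-l}$ of them. By (\ref{EqR}), these numbers exceed $|B\cap O_b|=|F\cap O_b|$, which gives the second case.

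\subsubsection{We prove that $\C_{M+3}$ is selectable}
Suppose that $\C_{b-1}$ is selectable. Apply Lemma \ref{LemPeak} with $Y$ the layer $j_b$, with $y_0=[j_b]$ and $d_0=d(x^\circ,y_0)$, and with $G$ the group of coordinate permutations preserving each of $[j_1],\ldots,[j_{b-1}]$. On layer $k$ we have $d(x,y_0)=k+j_b-2|x\cap[j_b]|$, so $\C'=\C_b$. If $B$ is split at $j$, a maximizer of $h_B$ on a layer either contains $[j]$ or is contained in it. Used for $j_1,\ldots,j_{b-1}$, this gives $(a)$. Used for $j_b$, it gives $(b)$. Hence $\C_b$ is selectable, and the claim follows by induction.

\subsection{Determining the maximizer inside $Q$}
For $v\subseteq I\subseteq[M]$, let
\[
y_I(v)=[k]\cup\{k+2l-1:l\in I\setminus v\}\cup\{k+2l:l\in v\},\qquad Y_I=\{y_I(v):v\subseteq I\}.
\]
Let $G^*$ be the group generated by the transpositions of the pairs $P_l$. It preserves $A_{M+3}$, and $Q$ and the sets $Y_I$ are among its orbits.

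\subsubsection{We prove that every $Y_I$ is isolated for $\C_{M+3}$}
The set $Y_I$ lies in the isolated layer $k+|I|$. It remains to compare points of this layer, for which we use (\ref{EqU}).

First, the points containing $[k]$ lie above all the others. On this layer, $u_J(y)$ depends only on $|y\cap[k]|$ and is nondecreasing in it, by Lemma \ref{LemRefl}. Let $y\supseteq[k]$ and let $\omega$ transpose some $i\leq k$ with some $i'\notin y$. In Lemma \ref{LemRefl}, the contributing points $x\in J$ are those with $|x\cap E|=M$, $i\in x$ and $i'\notin x$. By (\ref{C4}) and (\ref{EqR}),
\[
u_J(y)-u_J(\omega y)\geq\sigma s^{k-M-1}\binom{k-1}M\binom{\nu-1}M>s^kR_0 .
\]
On the other hand, $0\leq u_{B\setminus A_1}\leq s^kR_0$ for all $B\in\C_{M+3}$. This proves the assertion.

Now let $y=[k]\cup z$, with $z\subseteq E$ and $|z|=|I|$. The function $h_{A_1}$ is constant on these points, and
\begin{equation}
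\label{EqS}
s^{a-k}u_{B\setminus A_1}(y)=\sum_{l=1}^MS_l(z)+\sum_{x\in B\cap Q}s^{|x\cap z|},\qquad\text{where } S_l(z)=\sum_{x\in D_l}s^{|x\cap z|}.
\end{equation}
Put $c_l=|z\cap P_l|$ and call $(c_1,\ldots,c_M)$ the \emph{profile} of $z$. We show that (\ref{EqS}) is ordered lexicographically by the profile, uniformly in $B$. Let $\pi_l=\prod_{i<l}(2+\sigma c_i)$ and $\beta_l=|z|-c_1-\cdots-c_l$. Then
\[
S_l(z)=\pi_l\,s^{c_l}\,Z(\nu-2l,M-l,\beta_l),\qquad\text{where } Z(n',\kappa,\beta)=\sum_{x\subseteq[n'],\,|x|=\kappa}s^{|x\cap[\beta]|}.
\]
The function $Z$ is nondecreasing in $n'$ and in $\beta$. For $n'\geq\nu-2M$ and $\kappa,\beta\leq M$, it satisfies
\begin{equation}
\label{EqZ}
Z(n',\kappa,\beta+1)\leq(1+\sigma\delta)\,Z(n',\kappa,\beta),\qquad Z(n',\kappa-1,\beta)\leq\delta\, Z(n',\kappa,\beta).
\end{equation}
The first inequality holds because, by symmetry, the sets containing $\beta+1$ carry at most a fraction $\kappa/(n'-\beta)\leq\delta$ of $Z(n',\kappa,\beta)$. For the second, each $(\kappa-1)$-set extends to $n'-\kappa+1$ sets of size $\kappa$ and of no smaller weight, and each $\kappa$-set arises $\kappa$ times.

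Since $2+\sigma c_l\leq2s^{c_l}$ and $c_{l+1}\leq2$, the second inequality in (\ref{EqZ}) gives $S_{l+1}\leq2s^2\delta S_l$. By (\ref{C5}), $\sum_{i>l}S_i\leq\frac\sigma8S_l$ and $\pi_M\leq S_M\leq S_l$. Moreover, for $x\in Q$,
\[
s^{|x\cap z|}\leq s^2\prod_{l<M}s^{\min(c_l,1)}\leq s^2\Bigl(\frac s{s+1}\Bigr)^{M-1}\pi_M .
\]
As $|B\cap Q|\leq(e\lambda)^r$, condition (\ref{C1}) bounds the last sum in (\ref{EqS}) by $\frac\sigma8\pi_M$. Thus, for every $l$ and every $B\in\C_{M+3}$, the quantity (\ref{EqS}) lies in the interval
\begin{equation}
\label{EqInt}
\Bigl[\,\sum_{i<l}S_i(z)+S_l(z),\ \ \sum_{i<l}S_i(z)+\Bigl(1+\frac\sigma4\Bigr)S_l(z)\Bigr].
\end{equation}
Let the profiles of $z$ and $z'$ first differ at $l$, with $c_l>c_l'$. Then $S_i(z)=S_i(z')$ for $i<l$. By (\ref{EqZ}) and (\ref{C5}),
\[
\frac{S_l(z)}{S_l(z')}\geq\Bigl(\frac s{1+\sigma\delta}\Bigr)^{c_l-c_l'}\geq1+\frac\sigma2 .
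\]
So the interval (\ref{EqInt}) of $z$ lies strictly above that of $z'$.

Since $|z|=|I|$, the points of $Y_I$ are exactly those whose profile is the indicator vector of $I$. We take $Y^+$ to consist of the layers $j<k+|I|$ and the points $[k]\cup z$ of layer $k+|I|$ with a lexicographically larger profile. This set is invariant under $G^*$, so all the points of $Q$ contribute equally to $\sum_{y\in Y^+}h_B(y)$. Hence $Y_I$ is isolated.

\subsubsection{We prove that $B\cap Q$ can be placed between two consecutive balls}
Let
\[
\C^*=\C\bigl(A_{M+3}\cup\{x(w):|w|<r\},\ \{x(w):|w|=r\}\bigr).
\]
A set $B\in\C^*$ is determined by the family $W(B)=\{w:|w|=r,\ x(w)\in B\}$, which has $2^m$ members. We have $d(x(w),y_I(v))=d(x^\circ,y_I(\emptyset))+2|(w\cap I)\triangle v|$. Hence there are constants $\alpha_I$ and $\alpha_I'>0$ such that
\[
h_B(y_I(v))=\alpha_I+\alpha_I'\Bigl(\varphi_I(v)+\sum_{w\in W(B)}s^{-|(w\cap I)\triangle v|}\Bigr),\qquad\text{where }\varphi_I(v)=\sum_{|w|<r}s^{-|(w\cap I)\triangle v|}.
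\]
For $l\in I\setminus v$, pairing $w$ with $w\cup\{l\}$ gives
\[
\varphi_I(v)-\varphi_I(v\cup\{l\})=(1-s^{-1})\sum_{|w|=m,\ l\notin w}s^{-|(w\cap I)\triangle v|}>0 .
\]
For $v=\emptyset$ this exceeds $2^m$, by (\ref{C2}), whereas the sum over $W(B)$ lies in $(0,2^m]$. With $\tau_I=\alpha_I+\alpha_I'\varphi_I(\emptyset)$, we obtain
\begin{equation}
\label{EqTau}
h_B(y_I(\emptyset))>\tau_I>h_B(y_I(v)),\qquad\forall B\in\C^*,\ \emptyset\neq v\subseteq I .
\end{equation}
Apply Lemma \ref{LemPeak} to $\C_{M+3}$, with $Y=Y_{[M]}$, $G=G^*$, $y_0=y_{[M]}(\emptyset)$ and $d_0=d(x^\circ,y_0)+2r$. Condition $(a)$ holds because $Y$ is a single orbit, and $(b)$ follows from (\ref{EqTau}). Thus $\C^*$ is selectable.

\subsubsection{We prove that $\{F\}$ is selectable}
By (\ref{EqHinge}) and (\ref{EqTau}), for $I\neq\emptyset$,
\[
\Psi_{\tau_I}[B]=\text{const}+\alpha_I'\sum_{w\in W(B)}s^{-|w\cap I|},\qquad\forall B\in\C^* .
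\]
The matrix $(s^{-|w\cap I|})_{w,I\subseteq[M]}$ is the $M$-th tensor power of $\bigl(\begin{smallmatrix}1&1\\1&1/s\end{smallmatrix}\bigr)$, so it is invertible. Choose real numbers $\gamma_I$ with $\sum_I\gamma_Is^{-|w\cap I|}=\one_{W_g}(w)$ for all $w$, and let $\gamma>\max_I|\gamma_I|$. The sum $\sum_Is^{-|w\cap I|}=2^{M-r}(1+s^{-1})^r$ is the same for all $w$ of size $r$, and the term $I=\emptyset$ does not depend on $w$. Therefore the convex function
\[
\Psi'=\sum_{I\neq\emptyset}\frac{\gamma+\gamma_I}{\alpha_I'}\,\Psi_{\tau_I}
\]
satisfies $\Psi'[B]=\text{const}+|W(B)\cap W_g|$ on $\C^*$. Its only maximizer in $\C^*$ is $F$. By Lemma \ref{LemRefine}, some convex $\Psi$ selects $\{F\}$.

\subsubsection{We verify the remaining properties of $\Phi$}
Let $k=\frac{n+1}2$. We claim that each hinge $\Psi_c(u)$ used above can be replaced with $\Psi_c(u)+\Psi_c(\Gamma-u)$. It is enough to show that the added term has a constant sum on the family to which the hinge is applied.

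For the hinge that selects $\C_0$, we may take $c>\eta_0$. The complement of an $N$-point set $B$ has fewer than $2^{n-1}=|A_0|$ points, so $\Gamma-h_B\leq\eta_0$ and the added term vanishes. Every later hinge is applied within $\C_0$, and its level can be taken in $[\eta_j,\eta_j+V]$, for one of the isolated layers $j$. Let $\bar y=[n]\setminus y$. The map $x\mapsto\bar x$ exchanges $A_0$ and its complement, so
\[
\Gamma-h_B(\bar y)=\eta_{|y|}-h_{B\setminus A_0}(\bar y)\in[\eta_{|y|}-V,\ \eta_{|y|}],\qquad\forall B\in\C_0 .
\]
By (\ref{EqGap}), this exceeds $c$ exactly when $|y|<j$. The added term is thus an affine function of the sum of $h_B$ over a fixed union of layers, and so it is constant. Hence we may assume that $\Psi(u)=\Psi(\Gamma-u)$.

For any $k$, the function $u\mapsto\Psi(\Gamma u)$ has property $(2)$. This property consists of finitely many strict inequalities, so it survives small uniform perturbations on $[0,1]$. Bernstein polynomials converge uniformly and preserve both convexity and symmetry about $\frac12$. We take one of high degree and add a small positive multiple of $(u-\frac12)^2$. This gives $\Phi$ and completes the proof of Theorem \ref{ThUniv}.

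\subsection{Proof of Corollary \ref{CorUniv}}
Take $m=\lfloor n/C\rfloor$ and $k=\lceil n/2\rceil$. A projection does not increase the threshold degree, and it increases the circuit size by at most $O(n)$. Parity on $m$ variables has threshold degree $m$ \cite{MP}. By Shannon's counting argument, some $g$ needs circuits of size $\Omega(2^m/m)$. This proves the first two assertions. The $2^{2^m}$ functions $f_g$ are distinct, and an isometry class has at most $2^nn!$ members, which proves the third. Finally, a function that majorizes $f_g$ has $N$ ones and, by Karamata's inequality, maximizes the same $\operatorname{MI}_\Phi$. It is therefore isometric to $f_g$, and the bound on $L_n(p)$ follows.

\section{Proof of the bounds on the number of Boolean functions needed to majorize all the others}
\label{SecCount}
Of the notation of Section \ref{SecUniv} we keep only $t$, $\sigma$ and $h_B$. Let $\rk(x)=\sum_{i\in x}i$, and let $n$ be large.

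\subsection{The upper bound of Theorem \ref{ThCount}}
Take $\omega$ and $H$ as in Lemma \ref{LemRefl}, with $i<i'$ for a transposition. Compress $B$ by replacing $\omega x$ with $x$ whenever $x\in H\setminus B$ and $\omega x\in B$. This preserves $h_B(y)+h_B(\omega y)$ for all $y$. By Lemma \ref{LemRefl}, it does not decrease $|h_B(y)-h_B(\omega y)|$. So the new set majorizes $B$. A nontrivial compression decreases $\sum_{x\in B}\rk(x)$. Hence every set is majorized by an order ideal of the poset in which one moves down by deleting an element or replacing it with a smaller one.

Stanley \cite{Stanley} proved that the largest antichain of this poset is no larger than the largest level set of $\rk$. These level sets have size $O(2^n/n^{3/2})$ \cite{SS}. By Dilworth's theorem, the poset is a union of $O(2^n/n^{3/2})$ chains. An ideal meets each chain in an initial segment, for which there are at most $n^2+2$ choices. This proves the upper bound.

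\subsection{The lower bound of Theorem \ref{ThCount}}
Let $k=\lfloor n/2\rfloor$ and $\theta=\lfloor k(n+1)/2-n^{3/2}\rfloor$, and put
\[
U=\{|x|<k\}\cup\{|x|=k,\ \rk(x)<\theta\},\qquad\Theta=\{|x|=k,\ \rk(x)=\theta\}.
\]
On layer $k$, the function $\rk$ has mean $k(n+1)/2$ and variance $k(n-k)(n+1)/12\leq n^3/24$. By Chebyshev's inequality, $U\cup\Theta$ has at most $\frac1{24}\binom nk<\frac13\binom{n-1}{k-1}$ points in that layer. For any set $B$, let $\deg_i(B)=|\{x\in B:i\in x\}|$ and
\[
\ell_B(y)=\sum_{i\in y}\bigl(|B|-2\deg_i(B)\bigr).
\]
There are finitely many nonzero polynomials in $t$ of the form $\sum_{y\in Y}h_B(y)-\sum_{y\in Y'}h_{B'}(y)$. Choose $p_n$ so that none of them vanishes for $p_n<p<\frac12$, and fix such a $p$. At $t=1$, the polynomial $h_B(y)$ has value $|B|$ and derivative $\sum_{x\in B}|x|+\ell_B(y)$. Therefore
\begin{equation}
\label{EqOrder}
\ell_B(y)<\ell_B(y')\ \Rightarrow\ h_B(y)>h_B(y').
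\end{equation}

\begin{Lem}
\label{LemRigid}
Let $U\subseteq B\subseteq U\cup\Theta$ and let $B'$ majorize $B$. Then some isometric image of $B'$ has the same number of points as $B$ in every level set of $\ell_B$.
\end{Lem}
\begin{IEEEproof}
The value $h_B(\emptyset)$ is the largest possible for a set of this size, so $h_{B'}$ attains it too. After an isometry, $B'$ is the union of $\{|x|<k\}$ and a subset $K'$ of layer $k$, with $\deg_i(K')$ nonincreasing in $i$. Let $K$ be the part of $B$ in layer $k$, so that $|K'|=|K|$. Each number $\ell_{B'}(\{i\})=\binom{n-1}{k-1}+|K'|-2\deg_i(K')$ lies strictly between $\frac23\binom{n-1}{k-1}$ and $\frac43\binom{n-1}{k-1}$. By (\ref{EqOrder}), the largest value of $h_{B'}$ is taken at $\emptyset$ and the next $n$ at the singletons. By (\ref{EqU}), $h_{B'}(\{i\})=\text{const}+\sigma t^{k+1}\deg_i(K')$, and the same formula holds for $B$ and $K$, with the same constant. Majorization now gives
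\[
\sum_{i\leq j}\deg_i(K')\geq\sum_{i\leq j}\deg_i(K),\qquad\forall\,1\leq j\leq n .
\]
Summing over $j$ yields $\sum_{x\in K'}\rk(x)\leq\sum_{x\in K}\rk(x)$. But $K$ minimizes this sum among the subsets of layer $k$ of its size. So all these inequalities are equalities, and $B'$ has the same degrees as $B$.

Write $\ell=\ell_B=\ell_{B'}$, with values $\lambda_1<\cdots<\lambda_q$, and let $\Delta_j=\sum_{\ell(y)\leq\lambda_j}(h_{B'}(y)-h_B(y))$. By (\ref{EqOrder}) and majorization, $\Delta_j\geq0$ and $\Delta_q=0$. The sum $\sum_y\ell(y)t^{d(x,y)}$ is an affine function of the coordinates of $x$. Since $B$ and $B'$ have the same size and degrees,
\[
0=\sum_y\ell(y)\bigl(h_{B'}(y)-h_B(y)\bigr)=-\sum_{j<q}(\lambda_{j+1}-\lambda_j)\Delta_j .
\]
Hence every $\Delta_j$ vanishes at our value of $t$. By the choice of $p_n$, it vanishes identically. At $t=0$ we have $h_B=\one_B$ and $h_{B'}=\one_{B'}$, and the lemma follows.
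\end{IEEEproof}

It remains to find many sets $B$ which share one function $\ell_B$ with many level sets. For $1\leq i\leq n-3$, a \emph{switch of type} $i$ is a pair of points of $\Theta$ that agree outside $\{i,\ldots,i+3\}$ and meet this set in $\{i,i+3\}$ and $\{i+1,i+2\}$, respectively.

\subsubsection{We prove that there are $\Omega(2^n/n^2)$ switches of each type}
Consider the numbers of $\kappa$-subsets of an interval of $\nu$ integers that have a given sum. They are symmetric and unimodal in the sum (Sylvester's theorem, see \cite{Stanley}). For $\kappa=\nu/2+O(\sqrt\nu)$, the sum of a random $\kappa$-subset is asymptotically normal, with standard deviation of order $\nu^{3/2}$ \cite{MW}. Given a value within $O(\nu^{3/2})$ of the mean, a constant fraction of the $\kappa$-subsets therefore have their sums in a window of length $\nu^{3/2}$ farther from the mean. By unimodality, the given value is the sum of $\Omega(\binom\nu\kappa\nu^{-3/2})=\Omega(2^\nu/\nu^2)$ subsets.

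Take an interval of $\nu=\lfloor n/3\rfloor$ coordinates disjoint from $\{i,\ldots,i+3\}$. By Chebyshev's inequality, at least half of the subsets of the other $n-\nu-4$ coordinates have size within $\sqrt n$, and sum within $n^{3/2}$, of the respective means. Add $\{i,i+3\}$ to such a subset. By the preceding paragraph, the result can be completed inside the interval to a point of $\Theta$ in $\Omega(2^\nu/\nu^2)$ ways. This proves the claim, uniformly in $i$.

\subsubsection{We prove that $\ell_B$ can take many values on $\Theta$}
Let $R=\lfloor c_12^n/n^3\rfloor$, with $c_1>0$ a small constant. Choose greedily $R$ switches of each type and a set $\Theta_0\subseteq\Theta$ of $R$ points, all disjoint. By the pigeonhole principle, there is a family $\mathcal{K}$ of at least $2^R/(R+1)^n$ subsets of $\Theta_0$ with the same degrees, and hence the same size. Let $z_1,\ldots,z_{n-3}$ be independent and uniform on $\{0,\ldots,R\}$. Form a set $X$ by taking, for each $i$, the first point from $z_i$ of the chosen switches of type $i$ and the second point from the others. The sets $B_K=U\cup X\cup K$, for $K\in\mathcal{K}$, share one function $\ell=\ell_{B_K}$.

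Let $x\neq x'$ lie in $\Theta_0$, and let $v\in\{0,\pm1\}^n$ be the difference of their indicator vectors. Then
\[
\ell(x)-\ell(x')=\text{const}-2\sum_iz_i\,(v_i-v_{i+1}-v_{i+2}+v_{i+3}).
\]
Suppose that all the coefficients of the $z_i$ vanish. Then $v_{i+2}-v_i$ is an integer that does not depend on $i$, and it is $0$ because $|v_i|\leq1$. Since $v\neq0$ and $\sum_iv_i=0$, it follows that $n$ is even and $v$ alternates between $1$ and $-1$. This contradicts $\sum_iiv_i=0$. Hence $\mathbb{P}(\ell(x)=\ell(x'))\leq1/(R+1)$, and the expected number of pairs with $\ell(x)=\ell(x')$ is less than $R/2$. We fix the $z_i$ so that $\ell$ takes at least $R/2$ values on $\Theta_0$.

\subsubsection{We count the sets $B_K$ majorized by one set}
Let $B'$ majorize $B_K$. By Lemma \ref{LemRigid}, the number of points of $K$ in each level set of $\ell$ is determined by $B'$ and by one of the $2^nn!$ isometries. Mark one point of $\Theta_0$ in each level set that meets $\Theta_0$. Given these numbers, $K$ is determined by its unmarked points, so there are at most $2^{R/2}$ choices for $K$. Consequently,
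\[
L_n(p)\geq\frac{2^R}{(R+1)^n\cdot2^nn!\cdot2^{R/2}}\geq2^{R/3},
\]
which completes the proof of Theorem \ref{ThCount}.

\section{Conclusions}
\label{Conc}
We showed that, at each fixed error probability $0<p<\frac12$, every Boolean function is a projection of a unique maximizer of a convex information measure, in a dimension larger by only a constant factor. An exact reduction to threshold functions, or to any class with small circuits, that is valid for all numbers of ones must therefore use more about $\Phi$ than its convexity. At high noise, we determined the logarithm of the number of functions that majorization cannot eliminate, up to a factor polynomial in $n$.

These results concern exact maximizers and comparisons between Boolean functions. They do not limit bounds obtained from auxiliary sequences, as in \cite{Sarbu} and \cite{Yu2}, and they do not describe the maximizers of the Shannon mutual information. Our functions $f_g$ are exponentially close to Hamming balls, and none of them is exactly balanced. We do not know whether universality holds among balanced functions, or whether $\log_2L_n(p)=2^{(1-o(1))n}$ for fixed $p$.

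\begin{thebibliography}{99}
\bibitem{CK} T.~A. Courtade and G.~R. Kumar, ``Which Boolean functions maximize mutual information on noisy inputs?'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp. 4515--4525, 2014.
\bibitem{Sarbu} S.~Sarbu, ``On the Courtade-Kumar conjecture for certain classes of Boolean functions,'' arXiv:1702.03953, 2017.
\bibitem{Karamata} J.~Karamata, ``Sur une in\'egalit\'e relative aux fonctions convexes,'' \emph{Publ. Math. Univ. Belgrade}, vol.~1, pp. 145--148, 1932.
\bibitem{Chen} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair, and D.~P. Woodruff, ``A proof of the most informative Boolean function conjecture,'' arXiv:2609.24931, 2026.
\bibitem{KyTran} Vu Khac Ky and Tuan Tran, ``Dictators are most informative,'' arXiv:2609.24184, 2026.
\bibitem{MB} H.~Mahdavifar and A.~Beirami, ``The most informative bit and beyond: A proof of the Courtade--Kumar conjecture and multibit extensions,'' arXiv:2609.26444, 2026.
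\bibitem{LM} J.~Li and M.~M\'edard, ``Boolean functions: noise stability, non-interactive correlation distillation, and mutual information,'' arXiv:1801.04462, 2018.
\bibitem{Yu1} L.~Yu, ``On the $\Phi$-stability and related conjectures,'' arXiv:2104.08740, 2021.
\bibitem{Borell} C.~Borell, ``Geometric bounds on the Ornstein-Uhlenbeck velocity process,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~70, pp. 1--13, 1985.
\bibitem{KOW} G.~Kindler, R.~O'Donnell, and D.~Witmer, ``Continuous analogues of the most informative function problem,'' arXiv:1506.03167, 2015.
\bibitem{MO} E.~Mossel and R.~O'Donnell, ``Coin flipping from a cosmic source: On error correction of truly random bits,'' \emph{Random Structures Algorithms}, vol.~26, no.~4, pp. 418--436, 2005.
\bibitem{qstab} ``A proof of the symmetric $q$-stability conjecture for Boolean functions on $[1/2,9]$,'' arXiv:2612.11578, 2026.
\bibitem{KC} G.~R. Kumar and T.~A. Courtade, ``Which Boolean functions are most informative?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013, arXiv:1302.2512.
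\bibitem{Yu2} L.~Yu, ``Local optimality of dictator functions with applications to Courtade--Kumar and Li--M\'edard conjectures,'' arXiv:2410.10147, 2024.
\bibitem{MP} M.~Minsky and S.~Papert, \emph{Perceptrons}. MIT Press, 1969.
\bibitem{Stanley} R.~P. Stanley, ``Weyl groups, the hard Lefschetz theorem, and the Sperner property,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~1, no.~2, pp. 168--184, 1980.
\bibitem{SS} A.~S\'ark\"ozy and E.~Szemer\'edi, ``\"Uber ein Problem von Erd\H{o}s und Moser,'' \emph{Acta Arith.}, vol.~11, pp. 205--208, 1965.
\bibitem{MW} H.~B. Mann and D.~R. Whitney, ``On a test of whether one of two random variables is stochastically larger than the other,'' \emph{Ann. Math. Statist.}, vol.~18, no.~1, pp. 50--60, 1947.
\end{thebibliography}

\end{document}
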